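# Redrawing Solver Noise on Acceptance Tempers the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** To use their probabilistic ODE integrators in inverse problems, Teymur et al. (2018) run a Metropolis sampler that redraws the solver's random seed whenever a proposal is accepted. We ask which distribution this algorithm samples. For smooth, strongly log-concave models, we prove that it samples the geometric mean of the fixed-seed posteriors raised to a power, up to a Wasserstein error that does not grow with dimension. The power is twice the proportion of accepted moves that lower the density. This holds for short proposals, and throughout the usual range of proposal scales for weakly non-linear models. For linear models we give an explicit equation for the power. The sampler widens the posterior by the same factor in almost all directions, wherever the numerical error lies, and the factor depends on the tuning of the proposal.

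## 1 Set-up, question and context

Suppose that a parameter $\theta\in\mathbb R^d$ of an ordinary differential equation is to be inferred from data $Y$. A randomised integrator (Conrad et al., 2017) returns a path $Z(\theta,\xi)$, which depends on $\theta$ and on a seed $\xi\sim\mathbb P$. Each seed defines its own posterior, with potential
$$V_\xi(\theta)=-\log p(Y\mid Z(\theta,\xi))-\log p(\theta).$$
Variation between these posteriors represents numerical uncertainty, and should be carried into the final inference.

Averaging many solves at every MCMC iteration is expensive. Teymur et al. (2018, Section 3.2 and appendix) use a cheaper rule. From the state $(\theta,\xi)$:

1. Propose $\theta+z$, and compute $\Delta=V_\xi(\theta+z)-V_\xi(\theta)$.
2. With probability $\alpha(\Delta)=\min(1,e^{-\Delta})$, move to $\theta+z$ and draw a new seed from $\mathbb P$.
3. Otherwise keep both $\theta$ and $\xi$.

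This costs at most two solves per iteration, and it produced the widened posteriors in their Figure 2. However, the new seed is not drawn from its conditional posterior, so the rule is not a Gibbs update. Our question is: *what does it sample?*

### 1.1 Inference with randomised forward models

Two targets appear in the literature (Lie et al., 2018; Garegnani, 2021). The *marginal* posterior is proportional to $\mathbb E_\xi e^{-V_\xi}$, and is the one intended by Teymur et al. The *averaged* posterior normalises each $e^{-V_\xi}$ before taking the mean. Pseudo-marginal MCMC (Andrieu and Roberts, 2009) samples the first, and separate chains for separate seeds sample the second. We will see that the rule above samples neither.

### 1.2 Inexact Metropolis algorithms

Rigorous accounts of the bias of noisy Metropolis algorithms are mostly perturbative (Alquier et al., 2016; Medina-Aguayo et al., 2016; Rudolf and Schweizer, 2018). They show that the bias is small when the noise is small. In our setting the noise in $\Delta$ can be of order one and the bias of order $\sqrt d$, so we have to identify the limit itself. Plummer (2015) observed that the limit of a similar scheme, the naive cut algorithm, depends on the transition kernel used.

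The idea that noise acts as heat is not new. Ball et al. (2003) use it for annealing, and Bardenet et al. (2017) discuss it for subsampled data. Li and Wong (2017) obtain tempered posteriors from mini-batches, with a temperature imposed by rescaling the log-likelihood. In our problem the chain selects its own temperature.

The closest technical precedent is Jourdain et al. (2015). They derive a mean-field limit, on bounded time intervals, for exact random walk Metropolis on product targets started out of equilibrium. The function $B$ below is the ratio $2\mathcal G/\Gamma$ of their coefficients. Our results concern the invariant law of an inexact chain, are non-asymptotic, and need no product structure. We know of no earlier analysis of this sampler.

## 2 The distribution that is sampled

We take proposals $z\sim N(0,\varepsilon I)$ with $\varepsilon=\ell^2/d$, the scaling of Roberts et al. (1997). Any fixed non-degenerate Gaussian proposal has this form after a linear change of coordinates. Define
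$$V=\mathbb E_\xi V_\xi,\qquad \pi_\beta\propto e^{-\beta V},$$
ignoring additive constants in $V_\xi$. Thus $\pi_1$ is the geometric mean of the fixed-seed posteriors.

One calculation motivates the result. If $a$ is the acceptance probability at $(\theta,\xi)$, Gaussian integration by parts shows that the next accepted increment has mean
$$b_\xi(\theta)=-\frac{\varepsilon}{a}\,\mathbb E_z\big[\nabla V_\xi(\theta+z)\,e^{-\Delta};\ \Delta>0\big].\tag{1}$$
Only moves that lower the density contribute. Let $p_\downarrow$ be the long-run proportion of accepted moves with $\Delta>0$. If this proportion varied little with the state and the seed, accepted increments would have mean about $-\varepsilon p_\downarrow\nabla V$ and covariance about $\varepsilon I$. These are Langevin steps for $\pi_{2p_\downarrow}$. For exact Metropolis, reversibility forces $p_\downarrow=1/2$. Redrawing the seed removes that constraint.

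### 2.1 Mathematical properties of the sampler

Fix $K\ge1$. We assume that $0<\ell\le K$ and that, for all $\xi,\theta,\theta'$:

**(A1)** $K^{-1}I\preceq\nabla^2V_\xi(\theta)\preceq KI$ and $\|\nabla^2V_\xi(\theta)-\nabla^2V_\xi(\theta')\|_F\le K|\theta-\theta'|$.

**(A2)** $\operatorname{Cov}_\xi(\nabla V_\xi(\theta))\preceq KI$.

The noise need not be Gaussian, isotropic or small.

Call the model *$\delta$-linear* if there is a symmetric matrix $A$ with $K^{-1}I\preceq A\preceq KI$ such that every $\nabla^2V_\xi$ stays within $\delta$ of $A$ in operator norm and is $\delta$-Lipschitz in Frobenius norm. Call it *linear* if $\delta=0$. After a translation, a linear model has
$$V_\xi(\theta)=\tfrac12\theta^TA\theta+\zeta\cdot\theta,\qquad \mathbb E\zeta=0,$$
where $\zeta$ is a function of $\xi$. This includes linear Gaussian inverse problems with additive solver noise.

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $M(u)=\Phi(-u)/\phi(u)$. For $w,m>0$ set
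$$B(w,m)=2\left(1+\frac{M(m/w)}{M(w-m/w)}\right)^{-1},\qquad B(0,m)=2.\tag{2}$$
We write $W_2$ for the Euclidean 2-Wasserstein distance. The following result is proved in the appendix.

**Theorem.** *There are constants $C,c_0>0$, depending only on $K$, such that the following hold in every dimension $d\ge1$.*

*(i) The sampler has a unique invariant law. Its $\theta$-marginal $\mu$ has finite spread $S=\sup\{\operatorname{sd}_\mu(F):F\text{ is 1-Lipschitz}\}$.*

*(ii) There is $\beta\in[1/C,2]$, with $|\beta-1|\le C\ell$, such that*
$$W_2(\mu,\pi_\beta)\le C\ell(1+S),\qquad |\beta-2p_\downarrow|\le \frac{C(1+S)}{\sqrt d},\qquad W_2(\mu,\pi_{2p_\downarrow})\le C(1+S).$$
*Conversely, $S\le C+W_2(\mu,\pi_\beta)$.*

*(iii) If $\ell\le c_0$, or if the model is $c_0$-linear, then $S\le C$.*

*(iv) If the model is linear, then $W_2(\mu,N(0,TA^{-1}))\le C\ell$, where $T$ is the unique positive root of*
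$$T\;\mathbb E\,B\Big(\sqrt{\lambda^2T+\varepsilon|\zeta|^2},\ \lambda^2/2\Big)=1,\qquad\lambda^2=\varepsilon\operatorname{tr}A.\tag{3}$$
*Moreover $T>1$ unless $\zeta=0$ almost surely.*

### 2.2 Interpretation

In the cases covered by (iii),
$$W_2(\mu,\pi_{2p_\downarrow})\le C.$$
Both measures have radius of order $\sqrt d$. In any orthonormal basis, the squared $W_2$ errors of all $d$ coordinate marginals add up to at most $C^2$. The exponent can be estimated from a single run by counting signs of $\Delta$.

Outside those cases, part (ii) still shows that $\mu$ is tempered to the same accuracy that it is concentrated.

The theorem also has content in low dimension. For fixed $d$, it gives $\mu\to\pi_1$ as $\ell\to0$. In a linear model, $\pi_1$ is the posterior with the solver noise switched off. Short proposals therefore remove the effect of the randomisation altogether.

## 3 An illustrative example

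Let $Y=\theta+\xi+e$, with a flat prior, observation noise $e\sim N(0,I)$ and solver noise $\xi\sim N(0,\Sigma)$. Take $Y=0$ and put $\tau^2=\operatorname{tr}\Sigma/d$. The marginal and averaged posteriors both equal $N(0,I+\Sigma)$. By part (iv), the sampler returns $N(0,TI)$ up to a bounded error.

### 3.1 Calibration

We first ask whether $\ell$ can be chosen to give the correct average variance, $1+\tau^2$.

**Proposition.** *Fix $\ell,\tau>0$ and let $d\to\infty$ with $\|\Sigma\|$ bounded. The average coordinate variance of $\mu$ converges to a limit $T_\infty(\ell)$, and $T_\infty$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. At the unique $\ell$ with $T_\infty(\ell)=1+\tau^2$, the limiting acceptance rate tends to*
$$2\Phi(-u_0)\approx0.355\quad(\tau\to0),\qquad \Phi(-u_1)\approx0.270\quad(\tau\to\infty),$$
*where $u_0,u_1>0$ solve $1/M(u_0)=u_0+1/(2u_0)$ and $u_1M(u_1)=1/2$.*

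Any amount of widening can thus be obtained from a given solver by retuning the proposal. The matching rates happen to lie near conventional tuning targets, so the overall width of the output can look reasonable.

### 3.2 Parameter inference

No tuning repairs the shape. Let $\Sigma$ be diagonal, with $k$ entries equal to $3$ and the rest zero. The correct variances are $4$ and $1$. Fix any $\ell$ and let $d\to\infty$.

If $k=d/2$, the sampler gives almost all coordinates the same variance $T$. Since $(2-\sqrt T)^2+(1-\sqrt T)^2\ge1/2$,
$$W_2\big(\mu,N(0,I+\Sigma)\big)\ge\tfrac12\sqrt d-C.$$

If instead $k\to\infty$ and $k/d\to0$, then $T\to1$ by (3). All but $o(k)$ of the affected parameters receive marginals close to $N(0,1)$, in place of $N(0,4)$. Their nominal 95% intervals have true posterior probability about 67%. This is the overconfidence that the randomised solver was meant to prevent.

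## 4 Conclusions and open questions

Redrawing the seed on acceptance turns solver uncertainty into a single temperature, which depends on the proposal. The cause lies in the sampler and not in the integrator. A known remedy is to alternate fixed-seed updates of $\theta$ with Metropolis-corrected updates of $\xi$ (Murray and Graham, 2016). This preserves the marginal posterior at two solves per sweep.

We have not determined whether $S$ stays bounded when the proposals are long and the model is also strongly non-linear. Our constants grow rapidly with $K$. We also treat only fixed proposals and log-concave models, so the theorem does not directly cover the adaptive FitzHugh–Nagumo experiment of Teymur et al.

## Appendix – Proof of Theorem

Constants $c,C$ depend only on $K$ and may change between lines. Place the origin at the minimiser of $V$. Then $\zeta=\nabla V_\xi(0)$ is centred and $\mathbb E|\zeta|^2\le Kd$. By (A2) and Cauchy–Schwarz, every scalar $F(\xi)$ satisfies
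$$\big|\mathbb E_\xi[F\nabla V_\xi]-\mathbb E_\xi[F]\,\nabla V\big|\le\sqrt K\operatorname{sd}(F).\tag{4}$$

We use two standard inequalities (Brascamp and Lieb, 1976; Otto and Villani, 2000). If $\pi\propto e^{-U}$ with $\nabla^2U\succeq\kappa I$, then for any function $F$ and any probability density $\rho$ with respect to $\pi$,
$$\operatorname{Var}_\pi F\le\kappa^{-1}\pi(|\nabla F|^2),\qquad W_2(\rho\pi,\pi)^2\le2\kappa^{-1}\pi(\rho\log\rho)\le2\kappa^{-1}\operatorname{Var}_\pi\rho.\tag{5}$$

### Step 1. The function $B$

Throughout, $m,\bar m\in[\ell^2/2K,K\ell^2/2]$. For $D\sim N(m,w^2)$ and $u=m/w$, put
$$q^\circ=\mathbb E[e^{-D};D>0]=\phi(u)M(w-u),\qquad a^\circ=\mathbb E\,\alpha(D)=\Phi(-u)+q^\circ.$$
Then $B=2q^\circ/a^\circ=2-2\Phi(-u)/a^\circ$.

The function $a^\circ$ is 1-Lipschitz in each of $w,m$. Also $a^\circ\ge e^{-m}/2$ and $1-a^\circ\le w+m$. Restricting to $D>m$ gives $q^\circ\ge c/(1+w)$. Hence
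$$c/(1+w)\le B\le2,\qquad|B-1|\le C(w+m+m/w).\tag{6}$$
Next, $w|m/w-\bar m/\bar w|\le|m-\bar m|+(\bar m/\bar w)|w-\bar w|$. So for $\bar w\ge c\ell$,
$$w\,|B(w,m)-B(\bar w,\bar m)|\le C(w+\ell)\big(|w-\bar w|+|m-\bar m|/\ell\big).\tag{7}$$
(Compare Lemma 2 of Jourdain et al., 2015.) In particular, $|\partial_wB|\le C$ for $w\ge c\ell$.

If $\ell\ge c$, then $B$ is $C$-Lipschitz in $(w^2,m)$. This follows from
$$\partial_wa^\circ=wq^\circ-\phi(u),\qquad \partial_w\Phi(u)=-wu^3\phi(u)/m^2,\qquad\partial_m\Phi(u)=u\phi(u)/m,$$
together with $\phi(u)\le Cw/m$.

We need two monotonicity properties. Since $M$ is strictly decreasing, (2) shows that $B$ strictly decreases in $w$. On the other hand, $\partial_{w^2}(w^2B)>0$. Indeed, integration by parts gives $w^2B/2=\mathbb EX$, where $X$ has density proportional to $e^{-x^2/2w^2}\alpha(m-x)$. The derivative of this mean in $w^2$ is $\operatorname{Cov}(X,X^2)/2w^4$. It is positive because
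$$\mathbb E[X\mid |X|=r]=r\tanh\min\{r,(m+r)/2\}$$
is strictly increasing in $r$.

Now let $\lambda^2\in[\ell^2/K,K\ell^2]$, and let $(\omega,m)$ be random with $\mathbb E\omega^2\le C\ell^2$. Define
$$\Theta(t)=1\Big/\mathbb E\,B\Big(\sqrt{(\lambda^2t+\omega^2)_+},\,m\Big).\tag{8}$$
This function is continuous and non-decreasing. By (6) and Jensen's inequality, $1/2\le\Theta(t)\le C(1+\sqrt{t_+})$.

**Lemma 1.** *The function $t/\Theta(t)$ is strictly increasing on $[0,\infty)$. For each $L>1$ there is $c_L>0$, depending only on $K,L$, such that its slope on $[1/L,L]$ is at least $c_L$, and*
$$|\Theta(t)-\Theta(t_0)|\le\big(\Theta(t_0)/t_0-c_L\big)|t-t_0|\qquad(t\ge0,\ t_0\in[1/L,L]).$$

*Proof.* With $w^2=\lambda^2t+\omega^2$, the derivative $\partial_t(tB)$ is a convex combination of the positive numbers $B$ and $\partial_{w^2}(w^2B)$. With probability at least $1/2$ we have $\omega^2\le C\ell^2$. On this event $w/\ell$ stays in a compact subset of $(0,\infty)$ for $t\in[1/L,L]$. Both numbers are then bounded below: they are $1+O_L(\ell)$ by (6) and (7), and compactness applies when $\ell$ is not small. This proves the claims about $t/\Theta(t)$.

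Put $s_0=\Theta(t_0)/t_0$. The quantity
$$s_0(t-t_0)-\big(\Theta(t)-\Theta(t_0)\big)=s_0\Theta(t)\Big(\frac t{\Theta(t)}-\frac{t_0}{\Theta(t_0)}\Big)$$
has the sign of $t-t_0$. After decreasing $c_L$, its modulus is at least $c_L|t-t_0|$. For bounded $t$ this follows from the slope bound on $[1/2L,2L]$ and monotonicity. For large $t$ it follows from $\Theta(t)\le C(1+\sqrt t)$. Since $\Theta$ is non-decreasing, the inequality follows. ∎

### Step 2. One accepted move

Fix $(\theta,\xi)$ and let $z\sim N(0,\varepsilon I)$. Write
$$y=\nabla V_\xi(\theta),\quad w=\sqrt\varepsilon\,|y|,\quad m=\mathbb E_z\Delta,\quad a=\mathbb E_z\alpha(\Delta),\quad q=\mathbb E_z[e^{-\Delta};\Delta>0].$$
Then $\Delta=z\cdot y+Q(z)$, with $|z|^2/2K\le Q\le K|z|^2/2$. So $m$ lies in the range of Step 1, and (5) gives $\operatorname{Var}Q\le K^2\varepsilon\ell^2$. The heat equation gives
$$m=\frac\varepsilon2\int_0^1\mathbb E_z\operatorname{tr}\nabla^2V_\xi(\theta+\sqrt r\,z)\,dr.\tag{9}$$
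By (A1), both $w$ and $m/\ell$ are therefore $C\sqrt\varepsilon$-Lipschitz in $\theta$.

Use $\Delta\le z\cdot y+K|z|^2/2$ on each of the half-spaces $z\cdot y\le0$ and $z\cdot y>0$. The weight $e^{-K|z|^2/2}$ rescales the Gaussian and has mean at least $e^{-K\ell^2/2}$. This gives the first two of the bounds
$$a\ge c,\qquad q\ge c/(1+w),\qquad\mathbb E_z(1-\alpha(\Delta))^2\le C(w^2+\ell^4),\tag{10}$$
where $q=a$ if $y=0$. The third follows from $1-\alpha(\Delta)\le|\Delta|$.

As in Douc and Robert (2011), we pass to the chain of accepted states. Each begins with a fresh seed, so these states form a Markov chain on $\mathbb R^d$. Its increment has mean $b=\mathbb E_\xi b_\xi$, and density $\rho_\theta=\mathbb E_\xi[\alpha(\Delta)/a]$ with respect to $N(0,\varepsilon I)$. By (10),
$$\rho_\theta\le C,\qquad\operatorname{Var}_z\rho_\theta\le C\ell^2(1+|\theta|^2/d).\tag{11}$$

The mean has two approximations:
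$$|2b_\xi/\varepsilon+2(q/a)\,y|\le C\ell,\qquad|2b_\xi/\varepsilon+B(w,m)\,y|\le C\ell.\tag{12}$$
The first follows from (1). For the second, replace $\Delta$ by $z\cdot y+m$. This changes $\alpha(\Delta)$ by at most $K\ell\sqrt\varepsilon$ in $L^2$. Since $|\mathbb E_z[zF]|\le\sqrt\varepsilon\|F\|_2$ and $a,a^\circ\ge c$, it changes $\mathbb E_z[z\alpha]/\mathbb E_z\alpha$ by at most $C\varepsilon\ell$. After the replacement, this ratio equals $-\varepsilon By/2$.

### Step 3. Proof of (i), and bounds on the invariant law

Suppose that $|\theta|/\sqrt d$ exceeds a large constant. With probability at least $1/2$, the seed satisfies $|\zeta|\le|\theta|/4K$. For such seeds,
$$\theta\cdot\nabla V_\xi(\theta+z)\ge|\theta|^2/2K-K^3|z|^2,\qquad q\ge c\sqrt d/|\theta|.$$
So (1) gives $\theta\cdot b_\xi\le-c\varepsilon\sqrt d\,|\theta|+C\varepsilon$.

For the other seeds, $|b_\xi|\le C\varepsilon|\zeta|$ by (12), and $\mathbb E[|\zeta|;|\zeta|>|\theta|/4K]\le Cd/|\theta|$. For $|\theta|\le C\sqrt d$ we have $|b|\le C\varepsilon\sqrt d$. Thus, for all $\theta$,
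$$\theta\cdot b\le\varepsilon(Cd-c\sqrt d\,|\theta|).$$

Let $U=(d+|\theta|^2)^{1/2}$. Its increment is at most $J=(\theta\cdot z+|z|^2/2)/U$. For the accepted increment, the last display and $\rho_\theta\le C$ give
$$\mathbb EJ\le\varepsilon\sqrt d\,(C\sqrt d/U-c),\qquad\mathbb E[J^2e^{\kappa|J|}]\le C\varepsilon$$
for sufficiently small $\kappa=\kappa(K)>0$. After decreasing $\kappa$, the transition operator $P$ of the accepted chain satisfies
$$Pe^{\kappa U}\le(1-c\varepsilon\sqrt d)\,e^{\kappa U}+C\varepsilon\sqrt d\,e^{C\sqrt d}.$$
The transition density is bounded below on compact sets. By the geometric drift criterion (Meyn and Tweedie, 2009, Chapters 14–15), this chain is ergodic with a unique invariant law $\nu$, and $\nu(e^{\kappa U})\le Ce^{C\sqrt d}$. Consequently, for some $R=R(K)$,
$$\nu\big(\exp\{c(|\theta|-R\sqrt d)_+\}\big)\le C.\tag{13}$$

A law $\Pi$ on pairs is invariant for the original sampler exactly when $a\Pi$ is preserved by making one accepted move and redrawing the seed. Its unique invariant law is therefore proportional to $a^{-1}\nu(d\theta)\mathbb P(d\xi)$. By (10) and (13), $\varrho=d\mu/d\nu$ satisfies
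$$c\le\varrho\le C,\qquad\operatorname{Var}_\nu\varrho\le C\ell^2.\tag{14}$$
This proves (i). It also shows that 1-Lipschitz functions have standard deviation at most $CS$ under $\nu$. By the ergodic theorem, $p_\downarrow=\nu(\mathbb E_\xi[q/a])$.

We also need a lower bound on the size of $\nu$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\bar\theta$ for the mean of $\nu$. A proposal satisfies $\Pr(|z|^2\le x\ell^2)\le\sqrt{ex}$. By (11), the accepted increment therefore has mean square at least $c\ell^2$. Stationarity of $|\theta-\bar\theta|^2$ gives
$$c\ell^2\le2\|\theta-\bar\theta\|_\nu\|b\|_\nu\le C\varepsilon\sqrt d\,\|\theta-\bar\theta\|_\nu.$$
Since $|y|\ge|\theta-\arg\min V_\xi|/K$, every seed satisfies
$$\bar w_\xi:=\|w\|_\nu\ge c\ell.\tag{15}$$

### Step 4. Comparison with a Langevin diffusion

The next lemma adapts the synchronous coupling used for unadjusted Langevin algorithms (Durmus and Moulines, 2019).

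**Lemma 2.** *For $\beta\in[c,2]$, let $\eta_\beta=\|2b/\varepsilon+\beta\nabla V\|_\nu$. Then*
$$W_2(\nu,\pi_\beta)+W_2(\mu,\pi_\beta)\le C(\ell+\eta_\beta),\qquad S\le C+W_2(\mu,\pi_\beta).$$

*Proof.* Put $W=W_2(\nu,\pi_\beta)$. If $\varepsilon\ge1/2K$, then $W\le C\sqrt d\le C\ell$. Otherwise, couple $\theta\sim\nu$ and $X_0\sim\pi_\beta$ optimally. Given this pair, optimally couple the accepted increment $z$ with $z'\sim N(0,\varepsilon I)$. Then $z'$ is independent of $(\theta,X_0)$. By (5) and (11), $\mathbb E|z-z'|^2\le C\varepsilon\ell^2$.

Use an independent Brownian bridge to extend $z'$ to a Brownian path on $[0,\varepsilon]$. Let this path drive the stationary diffusion with drift $-\beta\nabla V/2$ started at $X_0$. Since $\|X_t-X_0\|_2\le C\ell$ for $t\le\varepsilon$,
$$X_\varepsilon=X_0-\tfrac12\varepsilon\beta\nabla V(X_0)+z'+r,\qquad\|r\|_2\le C\varepsilon\ell.$$
The map $x\mapsto x-\varepsilon\beta\nabla V(x)/2$ is $(1-c\varepsilon)$-Lipschitz, and $z-z'-b(\theta)$ is conditionally centred. The pair $(\theta+z,X_\varepsilon)$ again couples $\nu$ and $\pi_\beta$, so
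$$W\le\Big[\big((1-c\varepsilon)W+\varepsilon\eta_\beta/2\big)^2+C\varepsilon\ell^2\Big]^{1/2}+C\varepsilon\ell.$$
For $W>0$ this gives $cW\le\eta_\beta+C\ell+C\ell^2/W$. Hence $W\le C(\ell+\eta_\beta)$.

Now weight an optimal coupling of $\nu$ and $\pi_\beta$ by $\varrho(\theta)$. This couples $\mu$ with $\varrho'\pi_\beta$ at squared cost at most $CW^2$, where $\varrho'=\mathbb E[\varrho(\theta)\mid X_0]$. By (5) and (14), $W_2(\varrho'\pi_\beta,\pi_\beta)\le C\ell$. Finally, a 1-Lipschitz $F$ has $\operatorname{sd}_\mu F\le\operatorname{sd}_{\pi_\beta}F+W_2(\mu,\pi_\beta)$, and (5) bounds the first term. ∎

### Step 5. Proof of (ii)

Set $\bar m_\xi=\nu(m)$, $\beta_\xi=B(\bar w_\xi,\bar m_\xi)$ and $\beta=\mathbb E_\xi\beta_\xi$. Since $\mathbb E_\xi\bar w_\xi^2\le C\ell^2$, (6) and (15) give
$$\beta\in[c,2],\qquad\mathbb E_\xi(\beta_\xi-1)^2\le C\ell^2.$$

Let $D_\xi=|w-\bar w_\xi|+|m-\bar m_\xi|/\ell$. The Lipschitz bounds of Step 2 give $\|D_\xi\|_\nu\le C\sqrt\varepsilon S$ and $D_\xi\le C\sqrt\varepsilon(|\theta|+\sqrt d)$. Also,
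$$w\le\sqrt\varepsilon|\zeta|+C\ell+K\sqrt\varepsilon\,(|\theta|-R\sqrt d)_+.$$
Insert this into (7). For the last term use (13) and the pointwise bound on $D_\xi$; for the others use its $L^2$ bound. The result is
$$\mathbb E_\xi\big\|w\,(B(w,m)-\beta_\xi)\big\|_\nu\le C\ell\sqrt\varepsilon\,(1+S).\tag{16}$$
By (4), $|\mathbb E_\xi[\beta_\xi y]-\beta\nabla V|\le C\ell$. With (12) and (16), this gives $\eta_\beta\le C\ell(1+S)$. Lemma 2 yields the first bound in (ii) and the converse.

Subtracting the two estimates in (12) gives $w|2q/a-B|\le C\ell\sqrt\varepsilon$. By (15),
$$c\ell\,|2q/a-\beta_\xi|\le w\,|2q/a-\beta_\xi|+2|w-\bar w_\xi|.$$
Integrate and use (16) to obtain $|2p_\downarrow-\beta|\le C(1+S)/\sqrt d$. Hence $\eta_{2p_\downarrow}\le C(1+S)$. Since $p_\downarrow\ge c$ by (10), Lemma 2 gives the remaining bound.

### Step 6. Proof of (iii)

Part (ii) gives $S\le C+C\ell(1+S)$. Thus $S\le C$ when $\ell\le\ell_0(K)$.

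Assume from now on that $\ell\ge\ell_0$ and that the model is $\delta$-linear with $\delta$ small. We will show that the drift is governed by one quadratic statistic, and that this statistic concentrates.

Put $\iota=(1+\delta S)/\sqrt d$. Call $F(\theta)$ *tame* if $|F|\le C(1+|\theta|/\sqrt d)^C$. Call it *small* if it is tame and $\|F\|_\nu\le C\iota$. By (13), a tame function has $L^2(\nu)$ norm at most $C/\sqrt d$ outside the ball $|\theta|\le(R+1)\sqrt d$. This has two consequences:

- The product of a tame function and a small function is small.
- If $F$ is tame and $C\delta/\sqrt d$-Lipschitz on that ball, then $F-\nu(F)$ is small. To see this, compose $F$ with projection onto the ball.

**Reduction to one statistic.** Write $y=A\theta+\zeta+g_\xi(\theta)$, where $g_\xi$ is $\delta$-Lipschitz and vanishes at $0$. Let $g=\mathbb E_\xi g_\xi$ and $r_\xi=|y|^2-|A\theta+\zeta|^2$. Then
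$$|r_\xi|\le C\delta|\theta|(|\theta|+|\zeta|),\qquad|\nabla r_\xi|\le C\delta(|\theta|+|\zeta|).$$
In particular, $|\nu(r_\xi)|\le|\zeta|^2+C\delta d$. With $\lambda^2=\varepsilon\operatorname{tr}A$ and a large constant $C_1$, we may therefore define
$$t(\theta)=\frac{|A\theta|^2}{\operatorname{tr}A}-C_1\delta,\qquad\omega^2=\varepsilon\big(|\zeta|^2+\nu(r_\xi)\big)+C_1\delta\lambda^2\ge0.$$
These satisfy $\mathbb E\omega^2\le C\ell^2$ and
$$w^2=\lambda^2t+\omega^2+2\varepsilon\,\zeta\cdot A\theta+\varepsilon\big(r_\xi-\nu(r_\xi)\big).$$

The function $\mathbb E_\xi|\varepsilon\zeta\cdot A\theta|\le C\varepsilon|\theta|$ is small. So is $\mathbb E_\xi\,\varepsilon|r_\xi-\nu(r_\xi)|$: apply the second consequence above to $\varepsilon r_\xi/(1+|\zeta|/\sqrt d)$ and then average. By (9), $\mathbb E_\xi|m-\bar m_\xi|$ is small too.

Define $\Theta$ by (8) with the pair $(\omega,\bar m_\xi)$. As $B$ is Lipschitz in $(w^2,m)$, the difference $\mathbb E_\xi B(w,m)-1/\Theta(t)$ is small. By (4) and (12),
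$$2b/\varepsilon=-\nabla V/\Theta(t)+\sqrt d\cdot(\text{small}).\tag{17}$$

**Concentration of that statistic.** For $s\ge0$ let
$$G_s=\frac{A^2e^{-sA}}{\operatorname{tr}A},\qquad k_s=\nu(\theta^TG_s\,g).$$
Then $\|G_s\|\le Ce^{-s/K}/d$, $|k_s|\le C\delta e^{-s/K}$ and $\int_0^\infty\operatorname{tr}G_s\,ds=1$. By the intermediate value theorem, there is $t_0\in[1/4,C]$ with
$$\Theta(t_0)=t_0+C_1\delta+\int_0^\infty k_s\,ds.$$
Thus $\Theta(t_0)/t_0\le1+C\delta$. Also $|\Theta(t)-\Theta(0)|\le C\delta$ for $-C_1\delta\le t\le0$. For sufficiently small $\delta$, Lemma 1 gives
$$|\Theta(t)-\Theta(t_0)|\le(1-c)|t-t_0|\qquad(t\ge-C_1\delta).\tag{18}$$

Consider the test functions
$$F_s(\theta)=\theta^TG_s\theta-\int_s^\infty\big(\Theta(t_0)\operatorname{tr}G_r-k_r\big)\,dr.$$
We have $F_0=t-t_0$, and $F_s\to0$ in $L^2(\nu)$ as $s\to\infty$.

An accepted move changes $F_s$ by $2\theta^TG_sz+z^TG_sz$. By (11), this change has stationary mean square at most $C\varepsilon e^{-2s/K}/d$. By (11) and Cauchy–Schwarz, the conditional mean of $z^TG_sz$ is $\varepsilon\operatorname{tr}G_s+O(\varepsilon\|G_s\|_F)$. The function $e^{s/K}(\theta^TG_sg-k_s)$ is small, uniformly in $s$. So (17) shows that the conditional mean change of $F_s$ is
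$$\frac{\varepsilon}{\Theta(t)}\Big[\partial_sF_s+\big(\Theta(t)-\Theta(t_0)\big)\operatorname{tr}G_s+e^{-s/K}\cdot(\text{small})\Big].$$

Let $N(s)$ and $H$ be the $L^2$ norms of $F_s$ and of $\Theta(t)-\Theta(t_0)$ under the finite measure $\nu(d\theta)/\Theta(t(\theta))$. The stationary mean change of $F_s^2$ is zero, so
$$-(N^2)'\le2N\big(H\operatorname{tr}G_s+C\iota e^{-s/K}\big)+C\iota^2e^{-2s/K}.$$
Hence $\tilde N=(N^2+\iota^2e^{-2s/K})^{1/2}$ satisfies $-\tilde N'\le H\operatorname{tr}G_s+C\iota e^{-s/K}$. Integrating over $s$ and using (18),
$$N(0)\le H+C\iota\le(1-c)N(0)+C\iota.$$

Since $\Theta(t)$ is bounded on the ball, $t-t_0$ is small. By (17) and (18), $\eta_{1/\Theta(t_0)}\le C(1+\delta S)$. Lemma 2 now gives $S\le C(1+\delta S)$. As $S$ is finite, $S\le C$ once $\delta$ is small enough.

### Step 7. Proof of (iv)

Here $m=\lambda^2/2$. Define $\Theta$ by (8) with $\omega^2=\varepsilon|\zeta|^2$. Equation (3) reads $T/\Theta(T)=1$. By Lemma 1 and the bounds on $\Theta$, it has a unique root, which lies in $[1/2,C]$. Since $B(\lambda,\lambda^2/2)=1$ and $B$ strictly decreases in $w$, we have $T>1$ unless $\zeta=0$ almost surely.

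Take $\beta$ from Step 5. By (iii) and Lemma 2, both $\nu$ and $\mu$ lie within $C\ell$ of $\pi_\beta=N(0,A^{-1}/\beta)$. Comparing the norms of $A\theta+\zeta$ in $L^2(\nu)$ and $L^2(\pi_\beta)$ gives
$$\bar w_\xi=\big(\lambda^2/\beta+\varepsilon|\zeta|^2\big)^{1/2}+O(\ell\sqrt\varepsilon).$$
Since $|\partial_wB|\le C$ for $w\ge c\ell$, it follows that $|\beta-1/\Theta(1/\beta)|\le C\ell\sqrt\varepsilon$. The slope bound in Lemma 1 gives $|1/\beta-T|\le C\ell\sqrt\varepsilon$. Therefore
$$W_2\big(\pi_\beta,N(0,TA^{-1})\big)\le C\sqrt d\,\ell\sqrt\varepsilon=C\ell^2\le C\ell.\qquad∎$$

## Appendix – Proof of Proposition

Here $A=I$, $\lambda=\ell$ and $|\zeta|^2/d\to\tau^2$ in probability. By bounded convergence and Lemma 1, the root of (3) converges to the unique root $T_\infty>1$ of
$$T\,B\big(\ell\sqrt{T+\tau^2},\ell^2/2\big)=1.$$
Part (iv) shows that the average variance has the same limit.

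Part (iv) and (14) also give $w^2\to\ell^2(T_\infty+\tau^2)$ in $\nu\otimes\mathbb P$-probability. By Step 2, $|a-a^\circ|\le K\ell\sqrt\varepsilon$. The acceptance rate $1/(\nu\otimes\mathbb P)(1/a)$ therefore converges to $a^\circ$ evaluated at this limiting $w$.

Put $u=\ell/(2\sqrt{T+\tau^2})$ and $\kappa=2(T+\tau^2)-1$. The equation for $T_\infty$ and the limiting acceptance rate become
$$\frac{M(u)}{M(\kappa u)}=2T-1,\qquad a^\circ=\Phi(-u)\,\frac{2T}{2T-1}.\tag{19}$$

Let $\gamma(u)=-uM'(u)/M(u)=u/M(u)-u^2$. Since $M(u)=\int_0^\infty e^{-ux-x^2/2}dx$, the number $\gamma(u)$ is the mean of the density proportional to $e^{-s-s^2/2u^2}$ on $s>0$. By likelihood-ratio ordering, $\gamma$ increases strictly from $0$ to $1$. So for $\kappa>1$,
$$\frac{M(u)}{M(\kappa u)}=\exp\int_1^\kappa\gamma(ux)\,\frac{dx}x\tag{20}$$
increases strictly in $u$ from $1$ to $\kappa$.

For $T>1$ we have $1<2T-1<\kappa$, so each such $T$ arises from exactly one $\ell$. The expression $TB(\ell\sqrt{T+\tau^2},\ell^2/2)$ increases in $T$ by Lemma 1, and decreases in $\ell$ by (20). Hence $T_\infty$ is increasing.

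Finally take $T=1+\tau^2$. Then $\kappa=1+4\tau^2$, and (19) reads $M(u)/M(\kappa u)=(\kappa+1)/2$. By (20),
$$\gamma(u)\le\frac{\log((\kappa+1)/2)}{\log\kappa}\le\gamma(\kappa u).$$
As $\tau\to0$, the middle term tends to $1/2$. So $u\to\gamma^{-1}(1/2)=u_0$ and $a^\circ\to2\Phi(-u_0)$.

As $\tau\to\infty$, the increasing functions $u\mapsto M(u)/(\kappa M(\kappa u))$ converge pointwise to $uM(u)$, which increases strictly from $0$ to $1$. So $u\to u_1$ and $a^\circ\to\Phi(-u_1)$. ∎
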